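# Tracking Diverse Rankings from Oblivious Users' Clicks at Polylogarithmic Cost per Swap

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit algorithms can learn a diverse ranking from clicks, but their standard tracking guarantees pay for a search of the whole collection whenever the best ranking changes. We show that it is enough to pay for the distance that documents move. Our polynomial-time algorithm starts from any prior ranking of $n$ documents. It sees only the first click of each of $T$ users, whose interests are arbitrary but fixed in advance. Consider any sequence of rankings that evolves from the prior by $P$ adjacent swaps in total. For fixed $\epsilon>0$, and simultaneously for every $k$ up to the length of the displayed list, the algorithm's expected number of clicks in the top $k$ is at least $1-1/e-\epsilon$ times that of the sequence, minus $(P/k+k)\,\mathrm{polylog}(nT)$. If the full ranking is displayed and every user reads on to a relevant document, the expected total rank of the clicks is at most $\mathrm{polylog}(nT)$ times the sum of $P$ and the sequence's total rank. The algorithm is not charged for its own rearrangements. The overhead in the first bound must be $\Omega(\log n)$ when $k$ documents are displayed and $\log n\le k\le\sqrt n$. It must be $\Omega(n/k^2)$ if users can adapt to past displays.

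## 1. Introduction

Users who issue the same query want different things, and what they want changes over time. Radlinski, Kleinberg and Joachims (2008) showed how to learn a ranking for such a population from clicks alone. On any sequence of $T$ users, their Ranked Bandits Algorithm (RBA) collects a $1-1/e$ fraction of the clicks of the best fixed list of $k$ out of $n$ documents, up to a loss of $O(k\sqrt{Tn\log n})$. They closed by asking how to use prior knowledge, and whether coupling the ranks could speed up learning.

These questions become pressing when interests change, because then no fixed list need be good. Running RBA with the tracking algorithm Exp3.S (Auer et al., 2002) gives a loss of $\tilde O(k\sqrt{nST})$ against a list that changes $S$ times. This bound is vacuous unless more than $n$ users arrive per change. It charges as much for exchanging the tenth and eleventh results as for discovering an unknown document.

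We give a guarantee that charges each change according to its size. The benchmark is an arbitrary sequence of rankings that starts at a given prior ranking. Its *drift* $P$ is the total number of adjacent swaps it makes, and $OPT_k$ is the number of users it satisfies in its top $k$. For any sequence of users fixed in advance, our algorithm obtains in expectation at least

$$\left(1-\frac1e-\epsilon\right)OPT_k-O\!\left(\epsilon^{-11}\log^6(2nT)\right)\left(\frac Pk+k\right) \tag{1}$$

clicks in its top $k$, for every $k$ up to the length of the displayed list. Three features of this bound matter.

First, the size of the collection enters only through logarithms and through the distance that documents actually travel. Promoting a document from rank $p$ costs $\tilde O(p/k)$ clicks, so a good prior is used without any assumption on its quality.

Second, the algorithm remembers on every scale. The benchmark may keep its documents in order of last use. Recalling a document then costs only the number of other documents used in the meantime.

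Third, the ranks share the work, so drift becomes cheaper as the list grows. Once $OPT_k\ge k\,\mathrm{polylog}(nT)$, the benchmark can make $k/\mathrm{polylog}(nT)$ swaps *per satisfied user* and still be tracked at a ratio close to $1-1/e$. For $\log n\le k\le\sqrt n$, no learner that displays $k$ documents keeps a constant ratio when the number of swaps per user is $\omega(k/\log n)$.

The same algorithm also bounds the total rank at which users find a relevant document (Theorem 2). Both results need users that do not react to the learner's past displays. Theorem 4 shows that (1) is false without this assumption.

## 2. Related Work

The reduction from online greedy selection to one bandit per rank is due to Radlinski et al. (2008) and, independently, Streeter and Golovin (2008). Pasteris et al. (2024) reduce the loss against a fixed list to $\tilde O(\sqrt{knT})$. Slivkins et al. (2013) handle large collections by assuming a stationary population and a known similarity metric. Matsuoka et al. (2021) study tracking regret for online submodular optimization.

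Long-term memory for experts goes back to Bousquet and Warmuth (2002). For bandits, Zheng et al. (2019) obtain it when losses are sparse, and Azizi et al. (2022) obtain it for sequences of tasks with a small set of optimal arms. These papers select one arm per round and distinguish one small set of arms from the rest. A drifting ranking has a changing set of documents above every depth, and all of these sets must be remembered together.

Our benchmark comes from list update (Sleator & Tarjan, 1985). Its extension to users with several relevant documents is online min-sum set cover (Fotakis et al., 2020). Bienkowski and Mucha (2023) and Basiak et al. (2023) give $O(s^2)$-competitive algorithms for relevant sets of size at most $s$. Their algorithms see each relevant set in full and pay for their own swaps. Ours sees one click, allows sets of any size, and rearranges for free, as in the dynamic search-optimality of Blum et al. (2003). We know of no earlier guarantee from first clicks whose overhead on this benchmark is polylogarithmic.

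Several ingredients are borrowed. Each of our documents faces one-sided feedback, as in apple tasting (Helmbold et al., 2000). Zheng et al. also keep a separate learner for each arm, and the set cover algorithms of Bienkowski and Mucha and of Basiak et al. use budgets and geometric scales. Our prices grow exponentially with congestion, following Awerbuch et al. (1993). We arrange that no document influences those before it. RBA does this for ranks, and Peng and Zhang (2023) use seniority in a similar way for experts with little memory.

## 3. Problem Formalization

The documents are numbered $1,\dots,n$ in the order of the prior ranking. A ranking $\sigma$ puts document $j$ at position $\sigma(j)$, so the prior is $\sigma_0(j)=j$. For a set $A$, let $\sigma(A)=\min_{j\in A}\sigma(j)$, with $\sigma(\emptyset)=\infty$.

User $t$ has a relevant set $A_t$. The users are *oblivious*: the sets $A_1,\dots,A_T$ are arbitrary, but are fixed before learning starts. In round $t$ the learner displays an ordered list of $K\le n$ documents. The user clicks on the first relevant one, if there is one, and the learner observes nothing else. The learner knows $n$, $K$ and $T$.

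A *reference* is any sequence of rankings $\sigma_1,\dots,\sigma_T$. It may depend on all the users, and it is unknown to the learner. Its drift $P$ is the sum over $t=1,\dots,T$ of the least number of adjacent swaps that turn $\sigma_{t-1}$ into $\sigma_t$. Define

$$OPT_k=|\{t:\sigma_t(A_t)\le k\}|,\qquad REF=\sum_t\sigma_t(A_t),\qquad V_j=\sum_t|\sigma_t(j)-\sigma_{t-1}(j)|.$$

A swap moves two documents by one position each, so $\sum_jV_j\le 2P$.

Let $d_t$ be the first document of $A_t$ in $\sigma_t$. Let $Q_k$ be the sum of the prior ranks of the distinct documents $d_t$ with $\sigma_t(d_t)\le k$. Then

$$Q_k\le 4P+3k^2\qquad\text{and}\qquad Q_n\le 2P+REF. \tag{2}$$

For the first inequality, the documents $j\le2k$ contribute at most $3k^2$, and every other document counted has $j\le 2V_j$. The second follows from $d_t\le V_{d_t}+\sigma_t(A_t)$.

As Radlinski et al. (2008) observe, a user who clicks on each examined document with some probability is equivalent to a user with a random relevant set. The bound (1) therefore extends to such users by taking expectations.

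## 4. Learning Algorithm

The *Ranked Accounts Algorithm* (RAA) lets documents compete for display. A document earns credit from clicks and is billed for the space it occupies. A document without credit is tried occasionally, at a rate that depends on its prior rank and its past clicks.

Let $\eta>0$ be smaller than a suitable absolute constant, with $1/\eta$ an integer. We will take $\eta=\Theta(\epsilon)$. Set

$$\lambda=\lceil\log_2(8n^2T)\rceil,\qquad L=\lambda/\eta^3,\qquad \gamma=\eta/(4L),\qquad \beta=\eta^4 .$$

A *scale* is an integer $c$ with $1\le c\le\lceil\log_2n\rceil+1$. There are at most $\lambda$ scales, and $\sum_c2^c\le8n$. All constants in $O(\cdot)$ notation are absolute.

### 4.1. Blocks

We divide the list into consecutive blocks. If $p$ slots have been allocated, the next block is one of two kinds.

- If $p<\eta^{-2}$, it is *narrow*. It has $M=1$ slot, and we put $m=r=1$.
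- Otherwise it is *wide*. It has $M=\lfloor\eta p\rfloor$ slots, and we put $r=\lfloor\eta M\rfloor$ and $m=M-r$.

We stop when the next block would not fit in $K$ slots. There are $O(\eta^{-2}\lambda)$ blocks. With $u=\lceil r/2\rceil$, every block satisfies

$$m\ge(1-\eta)M,\qquad 1\le m/r\le2/\eta,\qquad m/u\le4/\eta. \tag{3}$$

The blocks fill their slots separately, and the result may contain blanks and repeated documents. We remove the blanks and all but the first copy of each document, and pad the end arbitrarily. This moves no document down. The click reveals the first slot of the original list that held a relevant document, if any, and we say that this slot was clicked. A round *reaches* a block if no slot of an earlier block is clicked.

### 4.2. Layers and Accounts

A block builds its list in $L$ layers, each of which tries to improve the list of the previous layer. In each layer, document $j$ has an integer *balance* $w_j$ and a real *memory* $h_{j,c}$ for every scale $c$. All start at zero. A document is *funded* if its balance is positive.

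---

**Algorithm 1** Filling a block

1. Let $b^0$ consist of $m$ blank slots.
2. For $\ell=1,\dots,L$, using the variables of layer $\ell$:
   - Give each document $j$ the *tier* $g(j)=1+\lfloor|\{j'<j:w_{j'}>0\}|/u\rfloor$.
   - For each $j$, toss a coin $\xi_{j,0}$ with heads probability $\min\{1,\beta m/(\lambda j)\}$. For each scale $c$, toss a coin $\xi_{j,c}$ with heads probability $\min\{1,\beta m/(\lambda^32^c)\}$.
   - Document $j$ *probes* if $\xi_{j,0}$ is heads, or if for some $c$ the coin $\xi_{j,c}$ is heads and $h_{j,c}>0$. It *bids* if it is funded or probes.
   - Draw $g^*$ uniformly from $\{1,\dots,\lambda\}$. Let $S^\ell$ list the first $r$ bidders of tier $g^*$ in prior order, or all of them if there are fewer.
   - Obtain $b^\ell$ from $b^{\ell-1}$ by overwriting $|S^\ell|$ uniformly chosen slots with $S^\ell$.
3. Choose one of the following modes, and leave unused slots blank.
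   - *Test layer $\ell$*, with probability $\gamma$ for each $\ell$. A wide block shows $b^{\ell-1}$ followed by $S^\ell$. A narrow block shows $S^\ell$.
   - *Audit layer $\ell$*, with probability $3\gamma$ for each $\ell$. Show $b^{\ell-1}$.
   - *Exploit*, with the remaining probability $1-\eta$. Show $b^L$.

---

**Algorithm 2** Updating layer $\ell$ after a round that reaches its block

1. Set $x_j=z_j=0$ for all $j$.
2. If layer $\ell$ was tested and the slot of $j$ in $S^\ell$ was clicked, set $x_j=1$.
3. If layer $\ell$ was audited, let $f\in\{0,1\}$ indicate a click in the block, and define the price
$$\pi(g)=\frac{(1+\eta)f+2^{g-\lambda}}{m}.$$
With probability $\pi(g^*)/3$, issue a *bill*: set $z_j=1$ for every $j$ of tier $g^*$.
4. For every $j$, set $w_j\leftarrow\max\{0,w_j+x_j-z_j\}$.
5. For each scale $c$, and for $j=1,\dots,n$ in order, let $a$ be the number of $j'<j$ whose updated memory $h_{j',c}$ is positive. Charge the *rent*
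$$\rho_{j,c}=2^{\lfloor a/(\lambda2^c)\rfloor-\lambda}$$
by setting $h_{j,c}\leftarrow\max\{0,h_{j,c}+x_j-\rho_{j,c}\}$.

---

All random draws are independent. A round takes time polynomial in $n$, $\log T$ and $1/\eta$.

## 5. Theoretical Analysis

We first recall what is possible offline. We then analyze one document, one block, and finally the whole ranking.

### 5.1. The Offline Problems

For a fixed ranking and known users, maximizing the number of clicks in the top $k$ is maximum coverage. Minimizing the total rank of the clicks is min-sum set cover. It is NP-hard to improve by a constant on the respective ratios $1-1/e$ (Feige, 1998) and $4$ (Feige et al., 2004). A learner can be run on users sampled from an offline instance, and a fixed reference has $P,Q_n\le n^2$. Hence no polynomial-time learner improves the leading constants in Theorems 1 and 2 unless $NP\subseteq BPP$.

### 5.2. Analysis of a Single Document

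Fix a block and a layer $\ell$. We add a subscript $t$ for the round, and set $x$, $z$ and $\rho$ to zero in rounds that do not reach the block.

For a document $d$, let $y_{d,t}=1$ if all the following conditions hold, and let $y_{d,t}=0$ otherwise.

- Round $t$ reaches the block and tests layer $\ell$, with $g^*=g(d)$.
- Fewer than $r$ documents before $d$ in its tier bid, and none of these bidders is in $A_t$.
- We have $d\in A_t$ and, if the block is wide, $b^{\ell-1}$ contains no member of $A_t$.

Thus $x_{d,t}=1$ exactly when $y_{d,t}=1$ and $d$ bids.

**Lemma 1.** *Fix all the randomness of RAA except the coins of $d$ in this layer. Then the sequences $y_{d,t}$, $z_{d,t}$ and $\rho_{d,c,t}$ are determined.*

*Proof.* Generate all random draws in advance, using a random ordering of the slots for each overwrite and a uniform random number for each bill. We argue by induction on the round.

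The users are fixed, and earlier blocks are updated from their own slots. The set of rounds reaching our block is therefore determined. A lower layer receives clicks and bills only in its own tests and audits, whose displays do not involve layer $\ell$. Hence $b^{\ell-1}$ and the bills of layer $\ell$ are determined.

Within layer $\ell$, the tier, bid, click and rents of a document depend only on these data and on the documents up to and including itself. So the accounts and bids of all $j<d$ are determined. These in turn determine $g(d)$, $y_{d,t}$, $z_{d,t}$ and $\rho_{d,c,t}$. □

Let $X=\sum_{t,j}x_{j,t}$ be the number of clicks credited in the layer.

**Lemma 2.** *Given any history, the expected number of documents that probe in a round is at most $3\beta m$. Moreover, on every run,*

$$\sum_t\sum_c2^c\max_j\rho_{j,c,t}\le \frac1n+2X. \tag{4}$$

*Proof.* A memory receives at most $T<2^\lambda$ credits, so a rent of $2^\lambda$ or more empties it. Thus at most $2\lambda^22^c$ documents have positive memory at scale $c$. The expected number of probes is at most

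$$\sum_j\frac{\beta m}{\lambda j}+\sum_c2\lambda^22^c\frac{\beta m}{\lambda^32^c}\le3\beta m.$$

Let $\Pi_{c,t}$ be the total rent at scale $c$ in round $t$ of the documents whose updated memory is positive. These documents pay in full, so $\sum_t\Pi_{c,t}\le X$. If some rent $\rho$ exceeds $2^{-\lambda}$, then $\lambda2^c$ of these documents paid $\rho/2$ each. Therefore

$$2^c\max_j\rho_{j,c,t}\le2^{c-\lambda}+2\Pi_{c,t}/\lambda.$$

Summing over $t$ and $c$, and using $8nT2^{-\lambda}\le1/n$, gives (4). □

The next fact is a discrete form of Riesz's rising sun lemma. Let $E$ be a subset of an interval $J$ of rounds, with charges $\kappa_t\ge0$. Call $\tau\in E$ *safe* if

$$|E\cap[\tau,t]|>\sum_{s=\tau}^t\kappa_s\qquad\text{for all }t\in J\text{ with }t\ge\tau.$$

**Lemma 3.** *At most $\sum_{t\in J}\kappa_t$ elements of $E$ are unsafe.*

*Proof.* Take the first unsafe $\tau$ and an interval $[\tau,t]$ that violates the condition. Repeat with the first unsafe element after $t$, and so on. The resulting intervals are disjoint and cover the unsafe elements. Each contains no more elements of $E$ than its total charge. □

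We can now prove the main estimate. It says that the clicks a document misses are paid for by its bills, its rents and its movement in the reference.

**Lemma 4.** *Condition as in Lemma 1, and let $1\le k\le n$. Let $Y$ be a fixed set of rounds in which $y_{d,t}=1$ and $\sigma_t(d)\le k$. The expected number of rounds of $Y$ in which $d$ does not bid is at most*

$$\sum_{t:\,\sigma_t(d)\le(1+\eta)k}z_{d,t}\;+\;\sum_c\sum_{t:\,\sigma_t(d)\le2^c}\rho_{d,c,t}\;+\;\frac{\lambda^3}{\beta m}\left(\frac{8V_d}{\eta}+d\right). \tag{5}$$

*Proof.* Assume $Y\ne\emptyset$. Put $D_{-1}=k$ and $D_i=2^i(1+\eta)k$ for $i\ge0$. Let $I\ge0$ be the least index with $D_I\ge d$. For $0\le i\le I$, an *$i$-stay* is a maximal interval of rounds on which $\sigma_t(d)\le D_i$, provided that it meets $Y$. Let $N_i$ be the number of $i$-stays.

Recall that $\sigma_0(d)=d$. Immediately before each $i$-stay, except possibly the first $I$-stay, the position of $d$ exceeds $D_i$. During the stay it reaches a value at most $k$, so it crosses the band $[D_{i-1},D_i]$. These bands have disjoint interiors, and their widths are at least $\eta D_i/2$. Hence

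$$\sum_{i<I}N_iD_i+(N_I-1)D_I\le 2V_d/\eta. \tag{6}$$

We construct sets $Y\supseteq E_0\supseteq\dots\supseteq E_I$ with the following property.

> $(*_i)$ If $d$ bids in a round $\tau\in E_i$, then it bids in every later round of $E_i$ in the same $i$-stay.

*The first set.* In each $0$-stay, apply Lemma 3 to $Y$ with charges $z_{d,t}$. Let $E_0$ consist of the safe rounds. Suppose that $d$ bids at $\tau\in E_0$. By induction on $t\ge\tau$ within the stay, its balance after round $t$ is at least

$$|Y\cap[\tau,t]|-\sum_{s=\tau}^tz_{d,s}>0,$$

so it bids in the next round too. This proves $(*_0)$. The number of deleted rounds is at most the first term of (5).

*The later sets.* Let $1\le i\le I$ and $c=c(i)=\lceil\log_2D_i\rceil$. Since $2<D_i<2n$, this is a scale. Different values of $i$ give different scales, and $D_i\le2^c\le4D_{i-1}$. We thin $E_{i-1}$ in two steps.

1. In each $(i-1)$-stay, find the first round of $E_{i-1}$ in which $\xi_{d,c}$ is heads. Delete the rounds before it, or all rounds if there is none. Call the remaining set $E'$.
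2. In each $i$-stay, apply Lemma 3 to $E'$ with charges $\rho_{d,c,t}$. Let $E_i$ consist of the safe rounds.

Suppose that $d$ bids at $\tau\in E_i$. We show by induction that it bids at every later $t\in E'$ in the same $i$-stay, which gives $(*_i)$.

If $t$ is not the first element of $E'$ in its $(i-1)$-stay, then its predecessor in $E'$ lies in that stay and is at least $\tau$. Document $d$ bids there, and $(*_{i-1})$ applies.

If $t$ is the first such element, then $\xi_{d,c}$ is heads in round $t$. By the induction hypothesis, $d$ was credited with a click in every round of $E'\cap[\tau,t-1]$. Since $\tau$ is safe, its memory before round $t$ satisfies

$$h_{d,c}\ge|E'\cap[\tau,t-1]|-\sum_{s=\tau}^{t-1}\rho_{d,c,s}>0.$$

So $d$ probes in round $t$, which completes the induction.

*Counting deletions.* By Lemma 1, the set $E_{i-1}$ depends only on the coins of $d$ at scales $c(1),\dots,c(i-1)$. It is independent of the coins at scale $c(i)$. A coin with heads probability $\min\{1,q\}$ shows at most $1/q$ tails in expectation before its first head. Step 1 therefore deletes at most $4N_{i-1}D_{i-1}\lambda^3/(\beta m)$ rounds in expectation. Over all $i$, step 2 deletes at most the second term of (5).

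Finally, in each $I$-stay, $d$ bids at the first round of $E_I$ in which $\xi_{d,0}$ is heads. By $(*_I)$, it bids at all later rounds of $E_I$ in that stay. These coins are independent of $E_I$, so the expected number of rounds of $E_I$ without a bid is at most

$$N_I\frac{\lambda d}{\beta m}\le\frac{\lambda}{\beta m}\bigl(d+(N_I-1)D_I\bigr).$$

By (6), this quantity and the deletions in step 1 sum to at most the last term of (5). □

### 5.3. Analysis of a Block

Fix the randomness of all earlier blocks. In this subsection, sums over $t$ range over the rounds that reach our block, which now form a fixed set.

Let $F_\ell$ be the expected number of these rounds in which $b^\ell$ contains a member of $A_t$. In layer $\ell$, let $\chi_t(g)$ indicate that a test with $g^*=g$ would produce a click in $S^\ell$. Put

$$G_\ell=\mathbf E\sum_t\chi_t(g^*_t),$$

so that $\mathbf E X=\gamma G_\ell$. Let $f_t$ indicate that $b^{\ell-1}$ contains a member of $A_t$, and define $\pi_t(g)$ from $f_t$ as in Algorithm 2. Let $\nu_t(g)\le u$ be the number of funded documents of tier $g$. Define

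$$B_\ell=\frac1m\mathbf E\sum_tf_t\,\nu_t(g^*_t),\qquad\Theta_\ell=\frac1m\mathbf E\sum_t2^{g^*_t-\lambda}\nu_t(g^*_t).$$

**Lemma 5.** *Every layer satisfies $\Theta_\ell\le G_\ell$ and $(1-3\eta)F_{\ell-1}\le F_L$. Some layer satisfies $\lambda G_\ell\le4\eta^2F_L$.*

*Proof.* Given the accounts and the lists, a bill is issued with probability $\gamma\pi_t(g^*_t)$. It removes $\nu_t(g^*_t)$ units of balance. Only $X$ units are ever credited, so taking expectations gives

$$(1+\eta)B_\ell+\Theta_\ell\le G_\ell. \tag{7}$$

In particular $\Theta_\ell\le G_\ell$.

Over the choice of overwritten slots, $b^\ell$ contains a relevant document with probability at least

$$f_t+\chi_t(g^*_t)-f_t|S^\ell|/m.$$

In a narrow block this is an equality. In a wide block with $f_t=0$, the probability is $\chi_t(g^*_t)$. In a wide block with $f_t=1$, we have $\chi_t=0$, and a given relevant slot survives with probability $1-|S^\ell|/m$.

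Every member of $S^\ell$ is funded or probes. By Lemma 2, given the accounts and $b^{\ell-1}$, the drawn tier has at most $3\beta m/\lambda$ probes in expectation. With (7), this yields

$$F_\ell\ge\left(1-\frac{3\beta}{\lambda}\right)F_{\ell-1}+G_\ell-B_\ell\ge\left(1-\frac{3\beta}{\lambda}\right)F_{\ell-1}+\frac\eta2G_\ell.$$

Now $(1-3\beta/\lambda)^L\ge1-3\eta$. Iterating gives $F_L\ge(1-3\eta)F_{\ell-1}$ and $F_L\ge(\eta/4)\sum_\ell G_\ell$. The smallest $G_\ell$ is therefore at most $4F_L/(\eta L)=4\eta^2F_L/\lambda$. □

So some layer finds few clicks. We show next that this can happen only when the block already does well against the reference.

Let $C$ be the expected number of clicks in the block. Let $W_k$ be the number of rounds that reach it and have $\sigma_t(A_t)\le k$. Put $\omega=1$ for a wide block and $\omega=0$ for a narrow one, and let $\Gamma=\eta^{-9}\lambda^5$.

**Lemma 6.** *For every $1\le k\le n$,*

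$$MW_k\le(1+O(\eta))(k+\omega M)\,C+O\bigl(\Gamma(P+Q_k)\bigr). \tag{8}$$

*Proof.* We may assume $W_k\ge1$, and hence $Q_k\ge1$. Take the layer $\ell$ supplied by Lemma 5, and write $G=G_\ell$ and $\Theta=\Theta_\ell$. Assign each of the $W_k$ rounds to the first of the following cases that applies in this layer.

(a) *The block is wide and $f_t=1$.* The expected number of these rounds is at most $\omega F_{\ell-1}$.

(b) *We have $g(d_t)>\lambda$.* Then $\nu_t(\lambda)=u$, so the round contributes at least $u/(\lambda m)$ to $\Theta$ on average over $g^*_t$. By (3), the expected number of these rounds is at most $4\lambda G/\eta$.

(c) *At least $r/2$ documents probe.* By Lemma 2 and Markov's inequality, this has probability at most $6\beta m/r\le12\eta^3$. The expected number of these rounds is at most $12\eta^3W_k$.

In the remaining rounds, at most $u-1$ funded documents precede $d_t$ in its tier, and fewer than $r/2$ documents probe. So fewer than $r$ bidders precede it in its tier.

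(d) *One of these bidders is relevant.* Then $\chi_t(g(d_t))=1$. The expected number of these rounds is at most $\mathbf E\sum_t\sum_{g\le\lambda}\chi_t(g)=\lambda G$.

(e) *None of the above holds.* Let $N$ be the expected number of these rounds.

The cases do not depend on the current mode or on this layer's current draw $g^*_t$. In case (e), with probability $\gamma/\lambda$ the round tests layer $\ell$ with $g^*_t=g(d_t)$, and then $y_{d_t,t}=1$. Define

$$Y_d=\{t:\ d_t=d,\ \sigma_t(d)\le k,\ y_{d,t}=1\}.$$

It follows that $(\gamma/\lambda)N\le\mathbf E\sum_d|Y_d|$.

The rounds of the sets $Y_d$ in which $d$ bids number at most $X$ in total, and $\mathbf EX=\gamma G$. For the other rounds we apply Lemma 4 to each document counted in $Q_k$. This is allowed because the conditioning in Lemma 1 determines $Y_d$. We sum the three terms of (5) separately.

*Bills.* A document of tier $g\le\lambda$ is billed with probability $(\gamma/\lambda)\pi_t(g)$, and higher tiers are never billed. If a document has tier $g$ with $2\le g\le\lambda$, then $\nu_t(g-1)=u$. Hence every nonempty tier $g\le\lambda$ satisfies

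$$2^{g-\lambda}\le2^{1-\lambda}+\frac2u\sum_{g'\le\lambda}2^{g'-\lambda}\nu_t(g').$$

Summed over $t$, the right side has expectation at most

$$2^{1-\lambda}T+2\lambda m\Theta/u\le2^{1-\lambda}T+8\lambda G/\eta.$$

In each round, at most $(1+\eta)k$ documents enter the first term of (5). Also $(1+\eta)k2^{1-\lambda}T\le1$. The expected total of the first terms is thus at most

$$\frac\gamma\lambda\left[\frac{(1+\eta)k}{m}\left((1+\eta)F_{\ell-1}+\frac{8\lambda G}{\eta}\right)+\frac1m\right].$$

*Rents.* At most $2^c$ documents have $\sigma_t(d)\le2^c$. By (4), the expected total of the second terms is at most $1/n+2\gamma G$.

*Movement.* The third terms total at most $\lambda^3(16P/\eta+Q_k)/(\beta m)$.

Multiply these bounds by $\lambda/\gamma$. Since $\lambda^4/(\beta\gamma\eta)=4\Gamma$, $Q_k\ge1$ and $(1-\eta)M\le m\le n$, we obtain

$$N\le3\lambda G+\frac{(1+\eta)k}{m}\left((1+\eta)F_{\ell-1}+\frac{8\lambda G}{\eta}\right)+O\!\left(\frac{\Gamma(P+Q_k)}{M}\right).$$

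Now add the five cases. Lemma 5 gives $\lambda G/\eta\le4\eta F_L$ and $F_{\ell-1}\le(1+O(\eta))F_L$. Both kinds of block satisfy $k/M+\omega\ge1$. Therefore

$$(1-12\eta^3)W_k\le(1+O(\eta))\left(\frac kM+\omega\right)F_L+O\!\left(\frac{\Gamma(P+Q_k)}{M}\right).$$

The block exploits with probability $1-\eta$, independently of its lists, so $C\ge(1-\eta)F_L$. This proves (8). □

Averaging over the earlier blocks shows that (8) also holds with $\mathbf EW_k$ in place of $W_k$ and with $C$ an unconditional expectation.

### 5.4. Analysis of the Ranked Accounts Algorithm

Let block $i$ have $M_i$ slots, with $p_i$ slots before it. Let $C_i$ be its expected number of clicks. For $\epsilon\in(0,1)$, we run RAA with $\eta$ a sufficiently small constant multiple of $\epsilon$, rounded so that $1/\eta$ is an integer.

**Theorem 1.** *For every oblivious sequence of users, every reference and every $k\le K$, the expected number of clicks in the top $k$ positions of RAA is at least*

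$$\left(1-\frac1e-\epsilon\right)OPT_k-O\!\left(\epsilon^{-11}\log^6(2nT)\right)\frac{P+Q_k}{k}.$$

*In particular, by (2), the bound (1) holds.*

*Proof.* Consider the blocks that lie entirely within the first $k$ slots. Together they contain at least $(1-\eta)k$ slots, and each wide one has $M_i\le\eta k$.

Let $R_i=OPT_k-\sum_{i'\le i}C_{i'}$. A user counted in $OPT_k$ either reaches block $i$ or clicks earlier, so block $i$ has $\mathbf EW_k\ge R_{i-1}$. By Lemma 6, there is an absolute constant $a$ such that

$$C_i\ge(1-a\eta)\frac{M_i}{k}R_{i-1}-\Delta,\qquad\text{where }\Delta=O\!\left(\frac{\Gamma(P+Q_k)}{k}\right).$$

Equivalently,

$$R_i\le\left(1-(1-a\eta)\frac{M_i}{k}\right)R_{i-1}+\Delta.$$

Each factor lies in $[0,1]$. After the last of these $O(\eta^{-2}\lambda)$ blocks, the remainder is at most

$$e^{-(1-a\eta)(1-\eta)}OPT_k+O(\eta^{-2}\lambda\Delta).$$

The first coefficient is $1/e+O(\eta)$, and $\eta^{-2}\lambda\Gamma=\eta^{-11}\lambda^6$. □

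The next proof adapts the histogram argument of Feige et al. (2004).

**Theorem 2.** *Suppose that $K=n$, the users are oblivious, and every $A_t$ is nonempty. For every reference, the expected sum of the positions clicked under RAA is at most*

$$(4+\epsilon)REF+O\!\left(\epsilon^{-11}\log^6(2nT)\right)(P+Q_n).$$

*In particular, for $\epsilon=1/2$ it is $O(\log^6(2nT))\,(REF+P)$.*

*Proof.* Let $U_i$ be the expected number of rounds that reach block $i$. Then $U_1=T$ and $U_{i+1}=U_i-C_i$. Put $Z=\sum_iM_iU_i$.

A user who clicks in a block does so at a position no larger than the total size of the blocks reached. A user who passes all the blocks clicks at a position at most $n\le(1+\eta)\sum_iM_i$. So the expected sum of positions is at most $(1+\eta)Z$.

Let $H(k)=|\{t:\sigma_t(A_t)>k\}|$ and $\phi(v)=\min\{k\ge0:H(k)\le v\}$, where $k$ ranges over the integers. The function $\phi$ is nonincreasing, and

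$$\int_0^\infty\phi(v)\,dv=\sum_{k\ge0}H(k)=REF.$$

For block $i$ choose $k_i=\phi(U_i/2)$, which lies in $\{1,\dots,n\}$. Then $\mathbf EW_{k_i}\ge U_i-H(k_i)\ge U_i/2$. A wide block has $M_i\le\eta p_i$, so Lemma 6 gives

$$\tfrac12M_iU_i\le(1+O(\eta))(k_i+\eta p_i)C_i+O\bigl(\Gamma(P+Q_n)\bigr). \tag{9}$$

Exchanging the order of summation shows that $\sum_ip_iC_i\le Z$. By the monotonicity of $\phi$,

$$\sum_ik_iC_i\le\sum_i\int_{U_{i+1}}^{U_i}\phi(v/2)\,dv\le2REF.$$

Summing (9) over the blocks now yields

$$\tfrac12Z\le(1+O(\eta))(2REF+\eta Z)+O\bigl(\eta^{-11}\lambda^6(P+Q_n)\bigr).$$

Solving for $Z$ proves the first claim. The second follows from (2). □

## 6. Lower Bounds

Suppose that a learner displays $k$ documents and guarantees

$$\alpha\,OPT_k-\Lambda\,(P/k+k) \tag{10}$$

expected clicks, for a constant $\alpha>0$. We ask how large the overhead $\Lambda$ must be. The learners in this section may use unlimited computation.

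### 6.1. A Logarithmic Overhead Is Necessary

**Theorem 3.** *Let $a,k,J$ be positive integers with $J\le k$ and $n\ge ak2^{J+1}$. Let $T$ be a multiple of $J^22^J$. For every learner that displays $k$ documents, there are oblivious users and a reference with $OPT_k=T$ and $P\le8akT/J$ on which the learner expects at most $8T/a$ clicks.*

*Proof.* For $i=1,\dots,J$, let $s_i=ak2^i$. Pool $i$ consists of the documents $s_i+1,\dots,2s_i$. For this pool, divide time into epochs of $J^22^i$ rounds, and draw an independent uniform *target* from the pool in each epoch. Each user independently draws a uniform type $i$, and finds only the current target of pool $i$ relevant.

The reference keeps that target at position $i$. At the start of an epoch, it undoes its previous exchange for the pool, if any, and exchanges the new target with document $i$. This takes at most $8s_i$ adjacent swaps. Hence $OPT_k=T$ and

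$$P\le\sum_{i=1}^J\frac{8s_iT}{J^22^i}=\frac{8akT}{J}.$$

We may tell the learner each user's type after the round. For an epoch of pool $i$, let $Z$ count the displays of documents from that pool to users of type $i$. A user's type is independent of the list shown, so the sum of $\mathbf EZ$ over all pools and epochs is at most $kT/J$.

Until the target is clicked, it is uniform among the documents of the pool not yet shown to a user of type $i$ in this epoch. While fewer than $s_i/2$ have been shown, each counted display finds it with probability at most $2/s_i$. The probability that the target is ever clicked is therefore at most

$$2\,\mathbf EZ/s_i+\Pr[Z\ge s_i/2]\le4\,\mathbf EZ/s_i.$$

After its first click, the expected number of remaining users of type $i$ in the epoch is at most $J2^i$. So the target's expected number of clicks is at most

$$(1+J2^i)\cdot\frac{4\,\mathbf EZ}{s_i}\le\frac{8J}{ak}\,\mathbf EZ.$$

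The total is at most $8T/a$. Some fixed outcome of the targets and types meets this bound. □

Take $a=\lceil16/\alpha\rceil$, take $J$ as large as allowed, and take $T\ge kJ$ polynomial in $n$. For sufficiently large $n/k$, the guarantee (10) then forces

$$\Lambda=\Omega\bigl(\min\{k,\log(n/k)\}\bigr),$$

with a constant that depends on $\alpha$.

### 6.2. Oblivious Users Are Necessary

**Theorem 4.** *Let $a,k$ be positive integers with $ak\le n$, and let $T=n^2$. There is a random user process, adapting only to past displays, against which every learner that displays $k$ documents expects at most $T/a$ clicks. For the resulting users there is a random reference with $\mathbf E\,OPT_1\ge(1-1/e)T$ and $\mathbf EP\le3a^2k^3n$.*

*Proof.* Let $s=ak$. Give each document an independent bit that equals $1$ with probability $1/s$. The relevant documents are those whose bit is $1$. After each round, redraw the bits of all displayed documents.

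Feedback depends only on bits that are then redrawn. By induction, given the learner's history, the current bits are independent with their original distribution. Each round therefore produces a click with probability at most $k/s=1/a$.

Independently choose a uniform set of $s$ documents. The reference first moves them to the top, using at most $sn$ swaps. Whenever one of them is relevant and the top document is not, it moves a relevant one to the top, using at most $s$ swaps. It satisfies each user at position 1 with probability at least $1-(1-1/s)^s\ge1-1/e$.

After the first round, a move is needed only if a chosen document was displayed in the preceding round. This has probability at most $ks/n$. Hence

$$\mathbf EP\le sn+s(1+Tks/n)\le3a^2k^3n.\qquad\square$$

Taking $a=\lceil4/\alpha\rceil$ shows that (10) requires $\Lambda=\Omega(n/k^2)$ against adaptive users. Thus Theorem 1 cannot follow from an analysis that also applies to them.

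## 7. Conclusions and Extensions

For oblivious users, first clicks suffice to track a changing diverse ranking at a cost proportional to the distance it moves from a prior ranking, up to polylogarithmic factors and an additive $\tilde O(k)$ term. One algorithm does this at every cutoff, within $\epsilon$ of the best ratio available in polynomial time. With a fully displayed ranking, it also competes on the total rank of the clicks.

The powers of $1/\epsilon$ and $\log(nT)$ in our bounds are large, and we make no claim that RAA is practical as stated. Against a fixed list over a very long horizon, the loss bound of RBA is smaller. It remains open to close the gap between the logarithmic lower bound and our overhead, and to determine the best dependence on $\epsilon$.
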